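# Global Convergence of Gradient Descent for Tucker and Tree Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tucker, tensor train and hierarchical Tucker models are often fitted by gradient descent on their factors. Their losses have saddles of high order, which the theory of strict saddles does not cover. Existing guarantees either start from a spectral estimate of the target or add a regularizer and special escape steps. We prove that neither is needed. For Tucker decomposition of any order, gradient descent from random orthonormal factors and a zero core converges to a global minimum, for every target that the model can represent. The rate is polynomial in the size of the tensor and eventually linear, also when the rank is overestimated. For an arbitrary tree tensor network, we prove global convergence when the initial scale grows geometrically with the distance from the core. This result tolerates inverse-polynomial noise and takes polynomially many steps for each fixed tree. Both proofs show that each factor keeps full rank on a subspace determined by the target, uniformly in time.

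## 1 Introduction

Low-rank tensor formats have been part of data analysis for decades. The Tucker format [1], the tensor train [2] and the hierarchical Tucker format [3] represent a large array by small factors placed on a tree. In machine learning these factors are usually trainable parameters, updated by gradient descent. However, the loss is non-convex, and its saddles can be so flat that many derivatives fail to reveal a direction of descent. General results on avoiding or escaping strict saddles [4, 5] do not apply to such points.

Most analyses therefore begin near the solution, with an initialization computed from singular value decompositions [6, 7, 8]. Tong et al. [7] raise convergence from a random initialization as an open direction. The main global result is due to Frandsen and Ge [9]. It treats third-order Tucker decomposition with a regularizer, and its algorithm takes specially sampled steps to leave high-order saddles. Direct methods can of course decompose a fully observed tensor [1, 2, 3]. The open question is whether ordinary gradient descent does so too.

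We answer this question for random orthogonal initialization. *Plain gradient descent on the unregularized squared loss finds an exact decomposition of every representable tensor, in the Tucker format from any initial scale, and in every tree format from geometrically graded scales.* The target needs no orthogonal structure, incoherence or gaps between its nonzero singular values.

**Contributions.**

- Section 4.2: We prove global convergence for Tucker decomposition of any order. The squared error obeys an $O(1/t)$ bound that is independent of conditioning, and later decays linearly.
- Section 4.3: We prove global convergence for every tree tensor network, with a small additive perturbation allowed in the target.
- Section 5: We show how the factors keep the required rank during training.
- Section 6: We show that excess width preserves the linear rate, and that our dimension dependence for Tucker training time is within one power of optimal for this initialization.

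**Related work.** Local convergence is known for Tucker models [6, 7] and tensor trains [8]. These works also handle partial observations, which we do not. Compared with [9], we remove the regularizer and the escape steps, and we cover every order and every tree. For the CP format, there are analyses of modified gradient methods [10] and of the vanishing-initialization limit [11]. Furman et al. [12] study tensor networks in which a benign landscape coexists with worst-case hardness. For matrices and linear networks, global convergence is much better understood [13–17]. To our knowledge, no earlier result gives it for plain gradient descent on general Tucker or tree decompositions.

Several of our ingredients are known. The conservation law between adjacent factors appears in [18, 19], and for tensor networks in [12]. Imbalance is used to bound singular values in [15], and a zero last layer is used in [16]. Ye and Du [13] use the contraction of the components outside the target subspace. Singh et al. [20] combine balancedness with multiplicative dynamics to show that square weight matrices keep their rank at finite times when inputs and labels are uncorrelated. Random subspaces are a standard tool for range finding [21], and separation of time scales is classical [22]. Our two new steps are an eigenvalue-by-eigenvalue comparison, which protects a narrow factor for all time, and an argument that restores this protection inside a tree, where the relevant subspace moves.

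## 2 Setup and Formalism

**General notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $A^\dagger$ for the pseudoinverse. For an orthogonal projector $\Pi$, we put $\Pi^\perp=I-\Pi$.

**Tree tensor networks.** Fix a rooted tree with nodes $1,\dots,K+1$, where $K\ge1$ and $K+1$ is the root. Let $h_v$ be the distance of node $v$ from the root. Number the nodes so that $h:=h_1\ge h_2\ge\dots\ge h_{K+1}=0$.

Each mode of the target tensor is assigned to one node. Each node $j\le K$ is joined to its parent by a *bond* of width $m_j$. The *inputs* of a node are its own modes and the bonds of its children, and $n_v$ is the product of their dimensions. We assume $m_j\le n_j$, since a wider bond adds no expressive power. We put $m=\max_jm_j$.

Node $j\le K$ carries a *factor* $A_j\in\mathbb R^{n_j\times m_j}$, and the root carries the *core* $S\in\mathbb R^{n_{K+1}}$. With $\theta=(A_1,\dots,A_K,S)$, define recursively

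$$
\Phi_v=I\otimes\bigotimes_{c\text{ child of }v}\Psi_c,\qquad \Psi_j=\Phi_jA_j,\qquad F(\theta)=\Phi_{K+1}S .
$$

The identity acts on the modes of $v$. A star with one mode at each leaf gives the Tucker format $F=(A_1\otimes\dots\otimes A_K)S$. A path gives the tensor train, and a binary tree gives the hierarchical Tucker format.

**Objective and algorithm.** For a target $T$, let $R=F(\theta)-T$ and $\mathcal L=\frac12\|R\|^2$. We start from $S=0$ and from independent, uniformly random factors with $A_j^\top A_j=I$. All nodes are updated simultaneously:

$$
\theta_v\leftarrow\theta_v-\eta_v\nabla_v\mathcal L,\qquad \eta_v=\eta\rho^{h_v},\qquad 0<\rho\le1. \tag{1}
$$

For Tucker decomposition we take $\rho=1$. For $\rho<1$, iteration (1) is still plain gradient descent in rescaled variables. Indeed, put $c_v=c\rho^{-h_v/2}$, with $c$ chosen so that $\prod_vc_v=1$. The variables $c_v\theta_v$ represent the same tensor and follow gradient descent with the single step size $c^2\eta$. Thus $\rho$ only sets the initial scales of the factors.

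## 3 Structure of the Loss and its Gradient

### 3.1 Degenerate saddles

Consider a Tucker model with $K\ge2$, all widths equal to one, and target $u_1\otimes\dots\otimes u_K$ for unit vectors $u_j\in\mathbb R^d$. Write $a_j$ for the factors, $s$ for the core and $y_j=\langle a_j,u_j\rangle$. Then

$$
\mathcal L=\tfrac12+\tfrac12s^2\prod_j\|a_j\|^2-s\prod_jy_j. \tag{2}
$$

Every point with unit factors, $s=0$ and $y=0$ is a saddle. Within distance $\varepsilon$ of it, the loss decreases by only $\Theta(\varepsilon^{2K})$. A random initialization typically lies within $O(\sqrt{K/d})$ of such a point.

### 3.2 Gradients stage by stage

We can build $F$ by applying one factor at a time. Put $F_K=S$ and $F_{j-1}=A_jF_j$, where $A_j$ acts on bond $j$. Then $F=F_0=\Omega_jF_j$ with $\Omega_j=A_1\cdots A_j$ and $\Omega_0=I$. Define $R_j=\Omega_j^\top R$.

Whenever node $j$ is under discussion, we view these tensors as matrices. At stage $j-1$ the rows are indexed by the inputs of $j$, and at stage $j$ by bond $j$. With this convention,

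$$
R_j=A_j^\top R_{j-1},\qquad \nabla_j\mathcal L=R_{j-1}F_j^\top,\qquad \nabla_{K+1}\mathcal L=R_K. \tag{3}
$$

The map $\Omega_{j-1}$ splits across rows and columns as $\Phi_j\otimes\Phi_j'$. Here $\Phi_j'$ is a Kronecker product of identities and of maps $\Psi_c$ for disjoint subtrees outside the subtree of $j$.

## 4 Main Result: Convergence from Random Initialization

**Preliminaries.** For a tensor $X$, let $X_{(j)}$ be the unfolding whose rows are indexed by the modes in the subtree of $j$.

**Assumption 1 (Sufficient widths).** We have $T=T^\star+E$, where $T^\star\ne0$ and $r_j:=\operatorname{rank}T^\star_{(j)}\le m_j$ for all $j\le K$.

The rank condition holds for every tensor that the model can represent. Let $U_j$ be the column space of $T^\star_{(j)}$. Let $\sigma\in(0,1]$ be a lower bound on the nonzero singular values of all these unfoldings. Fix $\tau\ge\|T\|$ and put

$$
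b=2+3\tau,\qquad B=2b,\qquad \beta=3(K+1)B^{2K},\qquad \kappa=\frac{(K+1)(2B)^K}{\sigma}.
$$

All proofs are in the Supplementary Material.

### 4.1 Analytical tool

Let $A\in\mathbb R^{n\times k}$ with $k\le n$, and let $\Pi$ project onto a subspace $V\subseteq\mathbb R^n$ of dimension $1\le r\le k$. Define the *alignment* and the *leakage* of $A$ with respect to $V$ by

$$
\alpha=\sigma_r(\Pi A)=\min_{v\in V,\ \|v\|=1}\|A^\top v\|,\qquad \ell=\sigma_{k-r+1}(\Pi^\perp A).
$$

**Lemma 1.** *We have $\lambda_{\min}(A^\top A)\le\alpha^2+\ell^2\le\lambda_{\max}(A^\top A)$.*

Alignment is hard to follow directly during training. Leakage is easier, because the target does not act on $V^\perp$. A conservation law controls $A^\top A$, so Lemma 1 turns an upper bound on leakage into a lower bound on alignment.

For node $j$, the relevant subspace is $V_j=\Phi_j^\top U_j$. We write $\Pi_j$, $\alpha_j$ and $\ell_j$ for the corresponding quantities of $A_j$. We call $\theta$ *$\gamma$-aligned* if $\|A_j^\top v\|\ge\gamma\|v\|$ for all $j\le K$ and $v\in V_j$.

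**Lemma 2.** *For $\delta\in(0,1)$, with probability at least $1-\delta$ the initialization satisfies $\alpha_j(0)\ge\delta/(Kr_j^{3/2}n_j^{1/2})$ for every $j$. In particular, all initial alignments are positive almost surely.*

### 4.2 Tucker decomposition

In the Tucker format, $V_j=U_j$ stays fixed. We will see that the leakage then never increases.

**Theorem 3.** *Consider the Tucker format under Assumption 1, with $E=0$ and $\rho=1$. Let*

$$
0<\eta\le\min\Big\{\frac1\beta,\ \min_j\frac{\alpha_j(0)^2}{2\tau^2}\Big\},\qquad C=\frac{4(2b^2)^K\sum_jm_j}{\prod_j\alpha_j(0)^2}.
$$

*Then for every $t\ge0$,*

$$
\|F(\theta_t)-T\|^2\le\frac{C}{\eta(t+1)} .
$$

*Moreover, whenever $\eta t\ge C\kappa^6$,*

$$
\|F(\theta_t)-T\|^2\le\exp\Big(-\frac{\eta t-C\kappa^6}{36\kappa^2}\Big).
$$

For example, suppose that $\|T\|\le1$, all modes have dimension $d$, and all ranks are at most $r$. Lemma 2 gives $C\le4Km(50K^2r^3d/\delta^2)^K$ with probability at least $1-\delta$. For fixed $K,r,\delta$, squared error $\varepsilon$ is reached at training time $\eta t=O(md^K/\varepsilon)$, with a step size of order $1/d$. The tensor itself has $d^K$ entries.

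**Corollary 4.** *For every representable Tucker target, gradient flow from this initialization converges almost surely to a global minimizer, at an exponential rate.*

**Remark.** The unit scale of the initialization is no restriction. Multiplying the initial factors by $\lambda>0$ is equivalent to replacing $T$ by $T/\lambda^{K+1}$ and $\eta$ by $\eta\lambda^{2K}$. Theorem 3 allows targets of any norm.

### 4.3 General tree tensor networks

We now normalize $\|T\|\le\tau=1$. For $\delta\in(0,1)$, define

$$
\gamma=\min_j\frac{\delta}{4Km_j^{3/2}n_j^{1/2}},\qquad \Lambda=\max\{10^4Km\gamma^{-K},\ \kappa^3\}.
$$

**Theorem 5.** *Consider any tree under Assumption 1. Suppose that $\eta\le1/\beta$, $\rho\le\Lambda^{-15}$ and $\|E\|\le\rho$. With probability at least $1-\delta$, for every $t\ge0$,*

$$
\|F(\theta_t)-T\|^2\le\max\Big\{4\|E\|^2,\ \exp\Big(-\frac{\eta\rho^ht-\Lambda^{12}}{36\kappa^2}\Big)\Big\}.
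$$

With $\eta=1/\beta$ and $\rho=\Lambda^{-15}$, the error falls to $\max\{2\|E\|,\varepsilon\}$ within $\Lambda^{O(h)}\log(2/\varepsilon)$ steps, for $\varepsilon\in(0,1)$. For a fixed tree, this is polynomial in the dimensions, the widths, $1/\sigma$ and $1/\delta$. The algorithm needs only upper bounds on the norm and ranks of the target, and the lower bound $\sigma$. We have not optimized the exponents.

## 5 Evolution of Alignment during Training

At an interior node, $V_j$ moves with the factors below it, and the leakage can increase. Two facts compensate for this. Both are stated under the hypotheses of Theorem 5. The first says that leakage grows slowly on the time scale of the node.

**Lemma 6.** *If $\theta_t$ is $\gamma$-aligned, then $\dim V_j=r_j$ at times $t$ and $t+1$, and $\ell_j(t+1)\le\ell_j(t)+\Lambda\rho\eta_j$ for every $j$.*

The second says that a node is well aligned whenever its gradient and those of all later nodes are small.

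**Lemma 7.** *Suppose that $\theta_t$ is $\gamma$-aligned and $\|\nabla_v\mathcal L\|\le\Lambda^{-6}$ for all $v\ge j$. Then $\|R_{j-1}\|\le\Lambda^{-2}$ and $\alpha_j\ge1/2$.*

The loss can decrease only by a bounded amount in total. Hence times with small gradients recur before the drift in Lemma 6 can destroy the alignment.

**Proposition 8.** *If $\theta_0$ is $2\gamma$-aligned, then every iterate is $\gamma$-aligned.*

## 6 Further Results

### 6.1 Effect of overparameterization

Overestimating the rank can make factored gradient descent converge sublinearly, while imbalance can restore a linear rate for matrices [23]. The following inequality gives the linear phase in both of our theorems, for any widths $m_j\ge r_j$.

**Lemma 9.** *Under Assumption 1, suppose that all singular values of all factors lie in $[1/2,b]$ and that $\|S\|\le b$. If $2\|E\|\le\|R\|\le\kappa^{-3}$, then $\|\nabla\mathcal L\|\ge\|R\|/(6\kappa)$.*

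### 6.2 A lower bound on the training time

The initial plateau is long even for a target of rank one.

**Proposition 10.** *In the setting of Section 3.1, let $d\ge32K$, $\rho=\tau=1$ and $\eta\le1/\beta$. With probability at least $1/2$, we have $\|F(\theta_t)-T\|^2\ge3/4$ whenever $\eta t\le\frac14\big(\frac d{8K}\big)^{K-1}$.*

For fixed order and widths, the worst-case time to reach a small constant error therefore lies between the orders $d^{K-1}$ and $d^K$.

## 7 Conclusion

**Summary.** High-order saddles do not prevent gradient descent from computing Tucker or tree decompositions. A random orthonormal factor starts with a small overlap with every direction that the target needs. Training preserves this overlap in the Tucker format. In a general tree, graded initial scales restore it faster than it can be lost.

**Discussion.** Three questions remain open.

*(i) Other initializations.* We use orthonormal factors and a zero core. Our proof does not cover independent Gaussian entries.

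*(ii) Equal scales in deep trees.* The separation in Theorem 5 is polynomial for a fixed tree but very large. We do not know whether it is necessary.

*(iii) Partial observations and larger noise.* We assume that the whole tensor is observed and that the noise is inverse-polynomially small. Tensor completion from random initialization needs further ideas.

# Supplementary Material

A superscript $+$ denotes the value after one step of (1), and $R(t)$ is the residual at time $t$. We use the standard bounds $\sigma_i(XY)\le\sigma_i(X)\|Y\|_2$ and $|\sigma_i(X)-\sigma_i(X')|\le\|X-X'\|_2$.

## S1 Tools for the Analysis

### S1.1 Proof of Lemma 1

Write $A^\top\Pi A=A^\top A-A^\top\Pi^\perp A$. If $aI\preceq A^\top A\preceq a'I$, then

$$
aI-A^\top\Pi^\perp A\preceq A^\top\Pi A\preceq a'I-A^\top\Pi^\perp A .
$$

The $r$-th largest eigenvalues of these three matrices are $a-\ell^2$, $\alpha^2$ and $a'-\ell^2$. ∎

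### S1.2 Proof of Lemma 2

Condition on $A_1,\dots,A_{j-1}$. This fixes $V_j$, of dimension $r\le r_j$, and leaves $A_j$ uniformly distributed. Let $V$ be an orthonormal basis matrix of $V_j$. By rotation invariance, $A_j^\top V$ has the law of the first $m_j$ rows of a uniformly random orthonormal frame $(q_1,\dots,q_r)$ in $\mathbb R^{n_j}$. Its least singular value is at least that of its top $r\times r$ block $Q$.

For each $i$, choose a unit vector $w_i\in\mathbb R^r$ orthogonal to the other columns of $Q$, as a function of those columns. Pad it with zeros to length $n_j$. Every unit vector in $\mathbb R^r$ has a coordinate of modulus at least $r^{-1/2}$, so

$$
\sigma_r(Q)\ge r^{-1/2}\min_i|\langle w_i,q_i\rangle| .
$$

Given the other frame vectors, $q_i$ is uniform on the unit sphere of their orthogonal complement, which contains $w_i$. A coordinate of a uniform unit vector in dimension at most $n$ has modulus below $y$ with probability at most $y\sqrt n$. Hence $\Pr(\alpha_j<x)\le r_j^{3/2}n_j^{1/2}x$, and a union bound over $j$ gives the claim. Induction on $j$, as in Lemma 12 below, shows that $r=r_j$ almost surely. ∎

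### S1.3 Descent and conservation

Let $\mathcal B_x$ be the convex set on which $\|S\|\le x$ and $\|A_j\|_2\le x$ for all $j$. The map $F$ is multilinear, and $\|F\|\le\|S\|\prod_j\|A_j\|_2$. On $\mathcal B_B$ we therefore have

$$
\|dF[\xi]\|\le\sqrt{K+1}\,B^K\|\xi\|,\qquad \|d^2F[\xi,\xi]\|\le KB^{K-1}\|\xi\|^2,\qquad \|R\|\le2B^{K+1}. \tag{4}
$$

Since $d^2\mathcal L[\xi,\xi]=\|dF[\xi]\|^2+\langle R,d^2F[\xi,\xi]\rangle$, the Hessian has norm at most $\beta$ there. Put $D_t=\sum_v\eta_v\|\nabla_v\mathcal L(\theta_t)\|^2$.

**Lemma 11.** *Let $\eta\le1/\beta$. Assume either (a) the Tucker format with $\rho=1$, or (b) $\tau=1$ and $\omega:=101m\rho\le1/(2K)$. Then for all $t$,*

$$
\|R(t+1)\|^2\le\|R(t)\|^2-D_t,\qquad \sum_{t\ge0}D_t\le\tau^2, \tag{5}
$$

*and $\theta_t\in\mathcal B_b$, $\|S\|\le2\sqrt2\,\tau$, and $A_j^\top A_j\succeq(1-\frac1{2K})I$. In case (a), $A_j^\top A_j\succeq(1-\eta\tau^2)I$. In case (b), $\|A_j^\top A_j-I\|_2\le\omega$.*

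*Proof.* We use induction on $t$. The bounds on the parameters hold initially, and $\|R(0)\|\le\tau$. Suppose that $\theta_t\in\mathcal B_b$ and $\|R(t)\|\le\tau$. By (4), the next step has length at most $\sqrt{K+1}B^K\tau/\beta\le1$, so it stays in $\mathcal B_B$. Taylor's formula and $\eta_v\le1/\beta$ give the first inequality in (5). Thus $\sum_{i\le t}D_i\le\tau^2$.

Let $p$ be the parent of $j$. Let $P$ be its parameter tensor, unfolded with bond $j$ as rows. The loss depends on $A_j$ and $P$ only through $A_jP$, so $A_j^\top\nabla_j\mathcal L=(\nabla_P\mathcal L)P^\top$. Since $\eta_j=\rho\eta_p$, the terms linear in the step size cancel in $A_j^\top A_j-\rho PP^\top$. One step changes this matrix by

$$
\eta_j\big(\eta_j(\nabla_j\mathcal L)^\top\nabla_j\mathcal L-\eta_p\nabla_P\mathcal L(\nabla_P\mathcal L)^\top\big),
$$

whose norm is at most $\eta_jD_t$. At time $t+1$ it follows that

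$$
\big\|A_j^\top A_j-I-\rho\big(PP^\top-P(0)P(0)^\top\big)\big\|_2\le\eta_j\tau^2. \tag{6}
$$

In case (a), $P(0)=0$. Hence $A_j^\top A_j\succeq(1-\eta\tau^2)I$, and $\eta\tau^2\le1/(2K)$ by the choice of $\beta$. In case (b), membership in $\mathcal B_{10}$ gives $\|P\|^2,\|P(0)\|^2\le100m$. As $\eta_j\le\rho$, (6) gives $\|A_j^\top A_j-I\|_2\le\omega$.

In both cases, $\|F\|^2\ge(1-\frac1{2K})^K\|S\|^2\ge\frac12\|S\|^2$. Since $\|F\|\le2\tau$, we get $\|S\|\le2\sqrt2\,\tau$. Finally, $\|A_j\|_2^2\le2+8\tau^2\le b^2$ in case (a) by (6), and $\|A_j\|_2^2\le2$ in case (b). Thus $\theta_{t+1}\in\mathcal B_b$. ∎

## S2 Proof of Lemma 9

Put $e=\|F-T^\star\|\le\frac32\|R\|$, so that $\kappa e\le1$. We first construct $\theta^\star$ with $F(\theta^\star)=T^\star$ and $\|\theta^\star-\theta\|\le\kappa e$.

Set $X_0=T^\star$ and $X_j=A_j^\dagger X_{j-1}$. Since $F_j=A_j^\dagger F_{j-1}$ and $\|A_j^\dagger\|_2\le2$, we have $\|X_j-F_j\|\le2^je$.

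Suppose that factors $A_1^\star,\dots,A_{j-1}^\star$ of operator norm at most $B$ satisfy $T^\star=A_1^\star\cdots A_{j-1}^\star X_{j-1}$. Unfold at node $j$. Each earlier factor, and each earlier pseudoinverse, acts entirely on the rows or entirely on the columns. The two relations between $T^\star$ and $X_{j-1}$ therefore give

$$
\operatorname{rank}X_{j-1}=r_j,\qquad \sigma_{r_j}(X_{j-1})\ge s_j:=\sigma B^{-(j-1)} .
$$

Define

$$
Z=X_{j-1}-A_jX_j=(I-A_jA_j^\dagger)(X_{j-1}-F_{j-1}).
$$

Then $\|Z\|\le2^{j-1}e\le s_j/2$. Hence $\sigma_{r_j}(X_j)\ge s_j/(2b)=s_j/B$. In particular, $X_j$ has the same row space as $X_{j-1}$, and this space contains the rows of $Z$. Thus $A_j^\star=A_j+ZX_j^\dagger$ satisfies

$$
A_j^\star X_j=X_{j-1},\qquad \|A_j^\star-A_j\|\le\frac{2^{j-1}B^je}{\sigma}\le\frac{\kappa e}{K+1}.
$$

So $\|A_j^\star\|_2\le B$, and the induction continues. At the end, take $S^\star=X_K$. Then $\|S^\star-S\|\le2^Ke\le\kappa e/(K+1)$. This gives the required $\theta^\star\in\mathcal B_B$.

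By Taylor's formula, $dF[\theta-\theta^\star]=F-T^\star+q=R+E+q$. Using (4) and $KB^{K-1}\le\kappa/8$, the remainder satisfies

$$
\|q\|\le\tfrac12KB^{K-1}\kappa^2e^2\le\tfrac1{16}\kappa^3e^2\le\tfrac14\|R\| .
$$

Consequently,

$$
\tfrac14\|R\|^2\le\langle R,R+E+q\rangle=\langle\nabla\mathcal L,\theta-\theta^\star\rangle\le\tfrac32\kappa\|R\|\,\|\nabla\mathcal L\| . \qquad ∎
$$

Under either case of Lemma 11, the iterates satisfy the norm conditions of Lemma 9. Since $\eta_1$ is the smallest step size, (5) gives

$$
2\|E\|\le\|R(t)\|\le\kappa^{-3}\quad\Longrightarrow\quad\|R(t+1)\|^2\le\Big(1-\frac{\eta_1}{36\kappa^2}\Big)\|R(t)\|^2. \tag{7}
$$

## S3 Convergence for the Tucker Format

### S3.1 Proof of Theorem 3

Lemma 11(a) applies. Write $F_{(j)}=A_jY_j$, where $Y_j$ is the contraction of the core with all other factors. Then $\eta\|Y_j\|_2^2\le b^{2K}/\beta\le1$.

**Part 1: Alignment is preserved.** Put $Z_j=\Pi_j^\perp A_j$. We have $\nabla_j\mathcal L=(A_jY_j-T_{(j)})Y_j^\top$ and $\Pi_j^\perp T_{(j)}=0$. Therefore

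$$
Z_j^+=Z_j(I-\eta Y_jY_j^\top). \tag{8}
$$

The last factor is a contraction, so $\ell_j(t)\le\ell_j(0)$. Lemma 1 gives $\ell_j(0)^2=1-\alpha_j(0)^2$. Applying it again at time $t$ yields

$$
\alpha_j(t)^2\ge1-\eta\tau^2-\ell_j(0)^2\ge\tfrac12\alpha_j(0)^2 .
$$

**Part 2: The residual is square-summable.** Let $\Gamma=\prod_j(\alpha_j(0)^2/2)\le1$. Split $R$ into $R^\parallel=(\bigotimes_j\Pi_j)R$ and $R^\perp=R-R^\parallel$. The projectors on different modes commute, so

$$
\|R^\perp\|^2\le\sum_j\|\Pi_j^\perp R_{(j)}\|^2=\sum_j\|Z_jY_j\|^2 .
$$

The gradient of the core is $(\bigotimes_jA_j^\top)R$. By Part 1,

$$
\sqrt\Gamma\,\|R^\parallel\|\le\|\nabla_{K+1}\mathcal L\|+b^K\|R^\perp\| .
$$

Combining these bounds gives

$$
\Gamma\|R\|^2\le2\|\nabla_{K+1}\mathcal L\|^2+3b^{2K}\sum_j\|Z_jY_j\|^2. \tag{9}
$$

From (8) and $\eta\|Y_j\|_2^2\le1$, we have $\|Z_j^+\|^2\le\|Z_j\|^2-\eta\|Z_jY_j\|^2$. Hence $\eta\sum_t\|Z_jY_j\|^2\le m_j$. Summing (9) over time and using (5),

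$$
\eta\sum_{t\ge0}\|R(t)\|^2\le\frac{2\tau^2+3b^{2K}\sum_jm_j}{\Gamma}\le C .
$$

The residual norm is nonincreasing, which proves the first bound. At $t=\lfloor C\kappa^6/\eta\rfloor$, it gives $\|R(t)\|\le\kappa^{-3}$. The second bound then follows from (7). ∎

### S3.2 Proof of Corollary 4

If $T=0$, the initialization is already a global minimizer. Otherwise $C$ is finite almost surely, by Lemma 2. The iterates remain in the compact set $\mathcal B_b$, and the gradient is polynomial. As $\eta\to0$, they therefore converge to the gradient flow on every bounded time interval. Both bounds of Theorem 3 pass to the limit, with $\eta t$ replaced by time. By (4), the speed is at most a constant times $\|R\|$, so the parameters also converge exponentially. ∎

## S4 Convergence for General Trees

### S4.1 Preliminary estimates

The hypotheses give $\gamma\le1/4$ and $\omega\le\Lambda^{-14}\le\min\{1/(2K),\gamma^2/2\}$. Thus Lemma 11(b) applies. Any product of at most $K$ factors, even taken at different times, has operator norm at most $(1+\omega)^{K/2}\le\sqrt2$. It follows that

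$$
\|F_j\|\le4,\qquad \|R_j\|\le\sqrt2,\qquad \|\nabla_v\mathcal L\|\le6,\qquad \|\Omega_j^\top\Omega_j-I\|_2\le2K\omega .
$$

Define the compressed target $T_j=\Omega_j^\top T^\star$. Then

$$
R_j=F_j-T_j+N_j,\qquad N_j=(\Omega_j^\top\Omega_j-I)F_j-\Omega_j^\top E, \tag{10}
$$

and $\|N_j\|\le8K\omega+2\rho=810Km\rho=:\nu$.

**Lemma 12.** *If $\theta$ is $\gamma$-aligned, then $\|\Phi_j^\top u\|\ge\gamma^K\|u\|$ for $u\in U_j$. Moreover, $T_{j-1}$ has column space $V_j$, rank $r_j$, and $\sigma_{r_j}(T_{j-1})\ge\gamma^K\sigma$.*

*Proof.* For nodes $c$ with disjoint subtrees, the projectors onto the spaces $U_c$ act on different modes, and each fixes $T^\star$. Hence $T^\star$ lies in the tensor product of these spaces and the remaining modes. In particular, $U_j$ lies in the tensor product of the modes of $j$ and the spaces $U_c$ of its children.

Least singular values multiply under Kronecker products. Induction from the leaves now shows that $\Phi_j^\top$ is bounded below on $U_j$ by $\gamma^{k_j-1}$, and $\Psi_j^\top=A_j^\top\Phi_j^\top$ by $\gamma^{k_j}$. Here $k_j$ is the number of nodes in the subtree of $j$.

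The same argument bounds $\Phi_j'^\top$ below on the row space of $T^\star_{(j)}$, with one power of $\gamma$ for each factor it contains. Together, $\Phi_j$ and $\Phi_j'$ contain $j-1$ factors. The remaining claims follow from $T_{j-1}=\Phi_j^\top T^\star_{(j)}\Phi_j'$. ∎

### S4.2 Proof of Lemma 6

First hold $\Pi_j$ fixed. Since $\Pi_j^\perp T_{j-1}=0$, equations (3) and (10) give

$$
\Pi_j^\perp A_j^+=\Pi_j^\perp A_j(I-\eta_jF_jF_j^\top)-\eta_j\Pi_j^\perp N_{j-1}F_j^\top .
$$

The matrix $I-\eta_jF_jF_j^\top$ is a contraction, because $16\eta_j\le1$. So this update raises each singular value by at most $4\nu\eta_j$.

Next we bound the motion of $\Pi_j$. Let $G$ be $\Phi_j^\top$ applied to a fixed orthonormal basis of $U_j$. Its columns span $V_j$, and $\sigma_{r_j}(G)\ge\gamma^K$ by Lemma 12. Every factor in $\Phi_j$ has step size at most $\rho\eta_j$. Replacing these factors one at a time gives

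$$
\|G^+-G\|_2\le\sqrt2\cdot6K\rho\eta_j\le9K\rho\eta_j<\gamma^K .
$$

Thus $G^+$ also has rank $r_j$. For orthogonal projectors of equal rank,

$$
\|\Pi_j^+-\Pi_j\|_2=\|(I-\Pi_j^+)\Pi_j\|_2=\|(I-\Pi_j^+)(G-G^+)G^\dagger\|_2\le9K\rho\eta_j\gamma^{-K}.
$$

As $\|A_j^+\|_2\le2$, the total increase of $\ell_j$ is at most $\eta_j(4\nu+18K\rho\gamma^{-K})\le\Lambda\rho\eta_j$. ∎

### S4.3 Proof of Lemma 7

Put $g=\Lambda^{-3}$, so that $\nu\le g$. For $j\le i\le K$, let $x_i=\|\Pi_i^\perp R_{i-1}\|$. By (10), $\Pi_i^\perp R_{i-1}=\Pi_i^\perp(A_iF_i+N_{i-1})$. Using (3),

$$
x_i^2=\langle\nabla_i\mathcal L,\Pi_i^\perp A_i\rangle+\langle\Pi_i^\perp R_{i-1},N_{i-1}\rangle\le\sqrt{2m}\,g^2+\nu x_i .
$$

Hence $x_i\le(2m)^{1/4}g+\nu\le3mg$. Alignment and $R_i=A_i^\top R_{i-1}$ give

$$
\gamma\|\Pi_iR_{i-1}\|\le\|R_i\|+\sqrt2\,x_i,\qquad\text{so}\qquad \|R_{i-1}\|\le\gamma^{-1}(\|R_i\|+2x_i).
$$

Start from $\|R_K\|=\|\nabla_{K+1}\mathcal L\|\le g$ and iterate down to $i=j$. This yields

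$$
\|R_{j-1}\|\le7Km\gamma^{-K}g\le\Lambda^{-2}.
$$

Now let $v\in V_j$ be a unit vector. By Lemma 12, $v=T_{j-1}w$ for some $w$ with $\|w\|\le\gamma^{-K}/\sigma\le10^{-4}\Lambda^2$. By (10),

$$
v=A_jF_jw-(R_{j-1}-N_{j-1})w .
$$

The last term has norm at most $2\cdot10^{-4}$. The projection of $v$ onto the column space of $A_j$ therefore has squared norm at least $1/2$. Since $A_j^\top A_j\succeq\frac12I$, we obtain $\|A_j^\top v\|\ge1/2$. ∎

### S4.4 Proof of Proposition 8

Suppose that $\theta_0,\dots,\theta_t$ are $\gamma$-aligned. Fix $j$ and put $W_j=\lceil\Lambda^{12}/\eta_j\rceil$. We claim that there is a time $t_0\le t$ with $t+1-t_0\le W_j$ and $\alpha_j(t_0)\ge2\gamma$.

If $t+1\le W_j$, take $t_0=0$. Otherwise, (5) shows that one of the times $t-W_j+1,\dots,t$ has $D_{t_0}\le1/W_j$. Every node $v\ge j$ has $\eta_v\ge\eta_j$, so its gradient at that time has norm at most $\Lambda^{-6}$. Lemma 7 gives $\alpha_j(t_0)\ge1/2\ge2\gamma$, which proves the claim.

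By Lemma 1, $\ell_j(t_0)^2\le1+\omega-4\gamma^2\le1$. By Lemma 6, $\ell_j(t+1)\le\ell_j(t_0)+\Delta$, where

$$
\Delta=W_j\Lambda\rho\eta_j\le2\Lambda^{13}\rho\le2\Lambda^{-2}\le\gamma^2/2 .
$$

A second application of Lemma 1 gives

$$
\alpha_j(t+1)^2\ge1-\omega-(\ell_j(t_0)+\Delta)^2\ge4\gamma^2-2\omega-3\Delta\ge\gamma^2 .
$$

This holds for every $j$, so $\theta_{t+1}$ is $\gamma$-aligned. ∎

### S4.5 Proof of Theorem 5

By Lemma 2, $\theta_0$ is $2\gamma$-aligned with probability at least $1-\delta$. On this event, Proposition 8 shows that all iterates are $\gamma$-aligned.

By (5), some time $t_0<W_1$ has $D_{t_0}\le1/W_1$. At that time every gradient block has norm at most $\Lambda^{-6}$. Lemma 7 with $j=1$ gives $\|R(t_0)\|\le\Lambda^{-2}\le\kappa^{-3}$.

From then on, (7) applies until the residual norm falls below $2\|E\|$. It stays below that level afterwards, by (5). Since $\eta_1=\eta\rho^h$ and $\eta_1t_0\le\Lambda^{12}$, the stated bound holds for $t\ge t_0$. For $t<t_0$, its right-hand side is at least $1\ge\|R(t)\|^2$. ∎

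## S5 Proof of Proposition 10

Let $x=\sqrt{2K/d}$. Since $\mathbb E\,y_j(0)^2=1/d$, Markov's inequality and a union bound give $\max_j|y_j(0)|\le x$ with probability at least $1/2$. Work on this event.

Put $p=\prod_j\|a_j\|^2$. By (2),

$$
s^+=(1-\eta p)s+\eta\prod_jy_j,\qquad y_j^+=\Big(1-\eta s^2\prod_{i\ne j}\|a_i\|^2\Big)y_j+\eta s\prod_{i\ne j}y_i .
$$

Lemma 11(a) gives $p\ge1/2$ and shows that both coefficients in parentheses lie in $[0,1]$. As long as all $|y_j|\le2x$, induction from $s(0)=0$ gives $|s|\le2(2x)^K$. Each $|y_j|$ then grows by at most $2\eta(2x)^{2K-1}$ per step. Both bounds therefore persist while

$$
\eta t\le\tfrac14(2x)^{2-2K}=\tfrac14\Big(\frac d{8K}\Big)^{K-1}.
$$

During this time, $\|R\|^2\ge1-2|s|\prod_j|y_j|\ge1-4(2x)^{2K}\ge3/4$, because $(2x)^2\le1/4$ and $K\ge2$. ∎
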